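\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{mythm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{Obs}{Observation}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{On the Large Deviation Exponent of Recurrence Times for $\phi$-Mixing Sources - with Application to Entropy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $R_n$ be the recurrence time of the first $n$ symbols of a stationary finite-alphabet source with entropy rate $H$. Jain and Bansal proved that deviations of $n^{-1}\log R_n$ from $H$ are exponentially unlikely if the source is exponentially $\phi$-mixing in both time directions and has exponential rates for entropy. We show that $\phi$-mixing in one direction, at any rate, is enough.

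For these sources we also find the exponent to leading order. Let $\sigma_m$ be the standard deviation of the log-probability of an $m$-block, and let $m(\epsilon)$ be the largest $m$ with $\sigma_m\ge\epsilon m$. Unless $\sigma_m=O(\log m)$, a deviation by $\epsilon$ to either side has probability $\exp\{-(1+o(1))n/(2m(\epsilon))\}$ as $\epsilon\to0$ and $n/m(\epsilon)\to\infty$. In the remaining case the exponent is at least of order $\epsilon/\log(1/\epsilon)$. The same holds for waiting times. A full large deviation principle can fail, even under exponential $\phi$-mixing.

Finally, we consider the entropy estimator that averages $Q$ normalized log-recurrence times, $n\le Q\le e^{o(n)}$. Under exponential $\phi$-mixing its lower and upper tails are at most $e^{-cQ}$ and $e^{-c\sqrt{nQ}}$. When $Q/n\to\infty$, this proves a conjecture of Jain and Bansal, and both speeds are optimal for the class.
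\end{abstract}

\section{Introduction}
\subsection{Recurrence Times and Their Deviations}
For a stationary ergodic source on a finite alphabet, $n^{-1}\log R_n$ converges to the entropy rate $H$. This is due to Wyner and Ziv~\cite{WZ} and Ornstein and Weiss~\cite{OW}. Kontoyiannis~\cite{Kon} studied the fluctuations by comparing $R_n$ with the probability of the recurring block. For Gibbsian sources, large deviations near $H$ were obtained by Collet, Galves and Schmitt~\cite{CGS} and by Chazottes and Ugalde~\cite{CU}.

Jain and Bansal~\cite[Theorem 10]{JB} proved the \emph{large deviation property}
\begin{equation}\label{JB}
\mu\big(|n^{-1}\log R_n-H|>\epsilon\big)\le 2e^{-I(\epsilon)n}\quad\text{for large }n,
\end{equation}
with an implicit $I(\epsilon)>0$. They assume $\phi$-mixing at an exponential rate in both directions, and also exponential convergence in the Shannon-McMillan-Breiman theorem. They ask whether the class of sources can be enlarged, whether the exponent can be improved, whether waiting times behave in the same way, and whether the last assumption is necessary. Coutinho, Rousseau and Saussol~\cite{CRS} gave an analogue of (\ref{JB}) for returns to balls.

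Two later works are closest to ours. Abadi, Chazottes and Gallo~\cite{ACG} described the upper and lower growth rates of the moments of $R_n$ when the $\phi$-mixing coefficients are summable. They obtained exact exponents for equilibrium states of potentials with summable variation. Cuneo and Raqu\'epas~\cite{CR} proved a full large deviation principle under upper decoupling, selective lower decoupling and a periodic approximation assumption. Neither result covers all $\phi$-mixing sources.

\subsection{Sources Without a Mixing Rate}
We prove (\ref{JB}) under an equipartition condition that is uniform in the past. Every $\phi$-mixing source satisfies this condition. Up to time reversal, so does every upper decoupled source for which (\ref{JB}) is true. For $\phi$-mixing sources we then determine the exponent to leading order as $\epsilon\to0$, apart from a degenerate case in which it is much larger. Unlike~\cite{CR}, we do not obtain a whole rate function. We show that none need exist, even under the hypotheses of~\cite{JB}.

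For sums of bounded $\phi$-mixing variables, exponential convergence without a mixing rate is known~\cite{Sch,BS}, and so are examples without a large deviation principle~\cite{BD}. These results do not apply directly here, because the information carried by a symbol is an unbounded function of the whole past. Our main step is to show that, uniformly over pasts and with high probability, the accumulated information stays within a bounded distance of a function of the distant future alone.

Section~\ref{mot} explains the form of the exponent. Sections~\ref{def} and~\ref{stat} contain the definitions and the preliminary estimates. The main theorems are stated in Section~\ref{main} and proved in Section~\ref{proofs}. Section~\ref{est} treats the averaged estimator, and Section~\ref{conc} concludes.

\section{Motivation}\label{mot}
Consider an i.i.d. source for which $\log\mu(X_1)$ has variance $\sigma^2>0$. By Cram\'er's theorem, $-n^{-1}\log\mu(X_1^n)$ deviates from $H$ by a small $\epsilon$ with exponent close to $\epsilon^2/(2\sigma^2)$. This equals $1/(2m)$, where $m=\sigma^2/\epsilon^2$ is the block length at which $\epsilon m$ is one standard deviation. A long deviation thus costs about $1/2$ in the exponent for every $m$ symbols.

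Without a mixing rate, we cannot assume that the variance per symbol converges. The length $m$ still makes sense, however, and we will see that the cost per block remains $1/2$.

\section{Recurrence Times, Match Lengths and Information}\label{def}
Let $X=\{X_i\}_{i\in\mathbb Z}$ be a stationary source with law $\mu$ on an alphabet $\A$ of size $2\le D<\infty$, and let $T$ be the shift. Logarithms are natural. Put $\F_k=\sigma(X_i:i\le k)$, and write $\mu_0$ and $\E_0$ for probability and expectation given $\F_0$. Bounds on $\mu_0$ and $\E_0$ are meant almost surely, with nonrandom constants. By stationarity they also hold after any fixed time or finite stopping time. The positive constants $c,C$ may depend on the source and may change from line to line.

With $X'$ an independent copy of $X$, the recurrence time, waiting time and match length are
\begin{gather*}
R_n=\min\{r\ge1:X_{1-r}^{n-r}=X_1^n\},\qquad
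W_n=\min\{r\ge1:(X')_r^{r+n-1}=X_1^n\},\\
L_M=\sup\{n\ge0:R_n\le M\}.
\end{gather*}
Thus $R_n>M$ if and only if $L_M<n$. We keep the symbol $\mu$ for probabilities involving $X'$. The information and the conditional information are
$$I_n=-\log\mu(X_1^n),\qquad S_n=-\log\mu(X_1^n\mid\F_0)=\sum_{i=1}^nY_i,$$
where $Y_i=-\log\mu(X_i\mid\F_{i-1})\ge0$ is stationary with mean $H$. Let $\sigma_n^2=\mathrm{Var}(I_n)$.

The source is \emph{$\phi$-mixing} if
$$\phi(l)=\sup\{|\mu(B\mid E)-\mu(B)|:E\in\F_0,\ \mu(E)>0,\ B\in\sigma(X_i:i>l)\}\to0.$$
For almost every past, the conditional law of $X_{l+1}^\infty$ is within $\phi(l)$ of its unconditional law in total variation.

\begin{Obs}\label{rev}
By stationarity, the laws of $R_n$, $W_n$ and $I_n$ do not change when the source is reversed in time. A statement about these laws therefore needs its hypotheses in one time direction only.
\end{Obs}

The first lemma is known and uses no mixing. Parts (a) and (b) are the sandwich bounds of Kontoyiannis~\cite{Kon}, with (b) in the form given by D\k{e}bowski~\cite{Deb}. Part (c) is Barron's code-length inequality.

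\begin{lem}\label{sand}
Let $t>0$ and let $q$ be a probability distribution on $\A^n$.
\begin{enumerate}
\item[(a)] $\mu(\log R_n>I_n+t)\le e^{-t}$, and $\E R_n\le D^n$.
\item[(b)] $\mu_0(\log R_n<S_n-t)\le(1+n\log D)e^{-t}$.
\item[(c)] Each of $I_n$ and $S_n$ exceeds $-\log q(X_1^n)+t$ with probability at most $e^{-t}$. In particular, $\mu(S_n>I_n+t)\le e^{-t}$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Each tail bound is Markov's inequality. For (a), Kac's lemma gives $\E[R_n;X_1^n=w]\le1$ for every word $w$. For (b), fix the past. The equation $X_1^n=X_{1-r}^{n-r}$ determines $X_1^n$ from $r$, so different words have different recurrence times. Hence $\E_0[e^{S_n}/R_n]\le\sum_{r\le D^n}1/r\le1+n\log D$. For (c), both $q(X_1^n)e^{I_n}$ and $q(X_1^n)e^{S_n}$ have mean at most $1$.
\end{IEEEproof}

\section{Recurrence Time Statistics Under $\phi$-Mixing}\label{stat}
Throughout this section $X$ is $\phi$-mixing. Given $l\ge1$, put $G_k=-\log\mu(X_{l+1}^k)$ for $k>l$, and $G_k=0$ for $k\le l$.

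\begin{lem}\label{forget}
For every $t>0$,
\begin{align}
\mu_0(G_k>S_k+\log2\ \text{for some }k)&\le2\phi(l),\label{f1}\\
\mu_0(S_k>G_k+l\log D+t\ \text{for some }k)&\le e^{-t}.\label{f2}
\end{align}
\end{lem}
\begin{IEEEproof}
Fix the past and let $\nu$ be the conditional law of $X_{l+1}^\infty$. Let $B$ be the set of one-sided sequences having a prefix $w$ with $\nu(w)>2\mu(w)$. The shortest such prefixes give disjoint cylinders, so $\nu(B)\ge2\mu(B)$. Therefore $\nu(B)\le2(\nu(B)-\mu(B))\le2\phi(l)$. Since $\nu(X_{l+1}^k)\ge e^{-S_k}$, the event in (\ref{f1}) implies $X_{l+1}^\infty\in B$.

Let $q$ be the law of $l$ uniform symbols followed by an independent sample from $\mu$. On the event in (\ref{f2}), $X_1^\infty$ has a prefix $w$ with $\mu_0(w)<e^{-t}q(w)$. Summing over the shortest such prefixes proves (\ref{f2}).
\end{IEEEproof}

\begin{lem}\label{hit}
Let $\phi(l)\le1/8$. For every $w\in\A^n$, $N\ge1$ and $t>0$,
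\begin{align}
\mu(w\text{ does not occur in }X_1^N)&\le2^{-\lfloor N\mu(w)/(9(n+l))\rfloor},\label{h1}\\
\mu(|\log W_n-I_n|>t)&\le19(n+l)e^{-t}.\label{h2}
\end{align}
\end{lem}
\begin{IEEEproof}
Assume $\mu(w)>0$ and take $d=\lceil8/\mu(w)\rceil$ consecutive blocks of length $n+l$, starting at time $1$. Let $E_i$ be the event that block $i$ ends with $w$, and let $P=\mu(\bigcup_iE_i)$. Splitting according to the last $E_i$ that occurs,
$$1\ge P=\sum_i\mu\Big(E_i\setminus\bigcup_{j>i}E_j\Big)\ge d\mu(w)\,(7/8-P).$$
Hence $P\ge3/4$ and $\mu_0(\bigcup_iE_i)\ge1/2$. The $d$ blocks have total length at most $9(n+l)/\mu(w)$. Repeating the trial gives (\ref{h1}) and $\E[W_n\mid X_1^n=w]\le18(n+l)/\mu(w)$. Markov's inequality and the union bound $\mu(W_n\le y\mid X_1^n=w)\le y\mu(w)$ now give (\ref{h2}).
\end{IEEEproof}

The next lemma reduces all our variables to $S_n$. For $0<\epsilon\le1$, write $\omega(\epsilon)=\epsilon/\log(2/\epsilon)$.

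\begin{lem}\label{comp}
Let $Z_n$ be $I_n$, $\log R_n$ or $\log W_n$. For all $n\ge1$ and $0<\epsilon\le1$,
\begin{equation}\label{c1}
\mu(|Z_n-S_n|>\epsilon n)\le Ce^{-cn\omega(\epsilon)}.
\end{equation}
Moreover, $\|I_n-S_n\|_2=O(\log n)$.
\end{lem}
\begin{IEEEproof}
Fix $l$ with $\phi(l)\le1/8$. Let $\tau_1$ be the first $k$ with $G_k>S_k+\log2$. Define $\tau_2,\tau_3,\dots$ by restarting this rule at $\tau_1,\tau_2,\dots$. By (\ref{f1}), $\mu(\tau_j<\infty)\le e^{-j}$.

A set $F\subset[1,n]$ splits the rest of $[1,n]$ into at most $|F|+1$ intervals. Define a distribution $q_F$ on $\A^n$ with the following independent parts. The symbols in $F$ are uniform, and so are the first $l$ symbols of each interval (all of them, if it is shorter). The remainder of each interval has law $\mu$.

Suppose that $\tau_j>n$, and let $F$ be the set of restart times in $[1,n]$. The stopping rule is not triggered inside any of the intervals. Since $Y_i\ge0$, it follows that
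$$-\log q_F(X_1^n)\le S_n+jK,\qquad K=(l+1)\log D+\log2.$$
For $1\le j\le n$ there are at most $(en/j)^j$ sets with fewer than $j$ elements. Applying Lemma~\ref{sand}(c) to each of them gives
$$\mu\big(I_n>S_n+jK+j\log(e^2n/j)\big)\le2e^{-j}.$$
Take $j=\lfloor cn\omega(\epsilon)\rfloor$. For a small enough $c$, independent of $n$ and $\epsilon$, we have $jK+j\log(e^2n/j)\le\epsilon n$. Thus $\mu(I_n>S_n+\epsilon n)\le2e\cdot e^{-cn\omega(\epsilon)}$, which is trivially true when $j=0$.

Use this at $\epsilon/2$, noting that $\omega(\epsilon/2)\ge\omega(\epsilon)/4$. With Lemma~\ref{sand} and (\ref{h2}), we obtain (\ref{c1}) with an extra term $Cne^{-\epsilon n/2}$. If $\epsilon n\ge4\log n$, this term is at most $Ce^{-\epsilon n/4}$. Otherwise $n\omega(\epsilon)$ is bounded, and (\ref{c1}) holds after enlarging $C$.

By (\ref{c1}), $\mu(|I_n-S_n|>t)\le Ce^{-ct/\log(2n)}$ for $1\le t\le n$. Lemma~\ref{sand}(c) with uniform $q$ shows that $\|I_n-S_n\|_4=O(n)$. By Cauchy-Schwarz and (\ref{c1}) with $\epsilon=1$, the event $|I_n-S_n|>n$ contributes $o(1)$ to the second moment. This proves the last assertion.
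\end{IEEEproof}

We now turn to the moments of $S_n$. Put
$$V_n=S_n-nH,\qquad s_n=\|V_n\|_2,\qquad v_n=\max_{k\le n}s_k,\qquad b_n=v_n+\log(2n).$$
The last three are finite, because
\begin{equation}\label{half}
\E[e^{Y_i/2}\mid\F_{i-1}]=\sum_{a\in\A}\mu(X_i=a\mid\F_{i-1})^{1/2}\le\sqrt D.
\end{equation}
The next proof uses the stopping arguments of Ottaviani and Hoffmann-J\o rgensen, which Peligrad~\cite{Pel} adapted to $\phi$-mixing sums.

\begin{lem}\label{mom}
There are $c_0>0$ and numbers $\rho_n\to0$ such that, for all $k\le n$,
\begin{gather}
\E_0\exp(c_0|V_k|/b_n)\le2,\label{m1}\\
|\E_0V_k|\le\rho_nb_n,\qquad|\E_0V_k^2-s_k^2|\le\rho_nb_n^2.\label{m2}
\end{gather}
\end{lem}
\begin{IEEEproof}
Fix a past. Couple the source $X$ conditioned on this past with an unconditioned source $\tilde X$, so that all symbols after time $l$ agree with probability at least $1-\phi(l)$. When they agree, so do the two sequences $(G_k)$. Lemma~\ref{forget} applies to $X$ and, by averaging, to $\tilde X$. Hence $\sup_k|V_k-\tilde V_k|\le l\log D+t+\log2$ outside an event of probability at most $5\phi(l)+2e^{-t}$. So for every $\delta>0$ there is a constant $K_\delta$, independent of the past, and a coupling with
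\begin{equation}\label{coup}
\Pr\Big(\sup_k|V_k-\tilde V_k|>K_\delta\Big)\le\delta.
\end{equation}

Let $a=4b_n+K_{1/16}$. By (\ref{coup}) and Chebyshev's inequality, $\mu_0(|V_k|>a)\le1/8$ for all $k\le n$. Put $\tau_0=0$, and let $\tau_{j+1}$ be the first $k>\tau_j$ with $|V_k-V_{\tau_j}|>2a$. On $\{\tau_1\le n\}$, the event $|V_n-V_{\tau_1}|\le a$ has conditional probability at least $7/8$, and it forces $|V_n|>a$. Hence $\mu_0(\tau_1\le n)\le1/7$, and by iteration $\mu_0(\tau_j\le n)\le7^{-j}$.

If $\tau_j>n$, then
$$\max_{k\le n}|V_k|\le j(2a+H)+\sum_{i\in F}Y_i,\qquad F=\{\tau_1,\dots,\tau_j\}\cap[1,n].$$
There are at most $(2n)^j$ possible sets $F$. For each fixed one, (\ref{half}) gives $\E_0\exp(\frac12\sum_{i\in F}Y_i)\le D^{j/2}$. Thus, with conditional probability at least $1-e^{-j}$, all these sums are at most $2j\log(2en\sqrt D)$. We conclude that $\mu_0(|V_k|>Cjb_n)\le2e^{-j}$ for all $j\ge1$, which implies (\ref{m1}).

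By (\ref{m1}), the fourth moments of $V_k$ and $\tilde V_k$ in the coupling are at most $Cb_n^4$. Cauchy-Schwarz and (\ref{coup}) give
$$\|V_k-\tilde V_k\|_2\le K_\delta+C\delta^{1/4}b_n.$$
The variable $\tilde V_k$ has mean $0$ and second moment $s_k^2$, and $\|V_k+\tilde V_k\|_2\le Cb_n$. Since $b_n\to\infty$ and $\delta$ is arbitrary, (\ref{m2}) follows.
\end{IEEEproof}

The last lemma is an analogue for the information of Ibragimov's theorem on the variance of $\phi$-mixing sums~\cite{Ibr}.

\begin{lem}\label{dich}
Exactly one of the following holds.
\begin{enumerate}
\item[(i)] $b_n\sim s_n\sim\sigma_n$, $\sigma_{n+1}\sim\sigma_n$, and $\sigma_n^2/n$ is eventually positive and slowly varying.
\item[(ii)] $b_n=O(\log n)$ and $\sigma_n=O(\log n)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Expand the square of $V_{j+k}=V_j+V_k\circ T^j$ and condition the cross term on $\F_j$. By (\ref{m2}),
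\begin{equation}\label{add}
|s_{j+k}^2-s_j^2-s_k^2|\le2\rho_nb_n^2\qquad(0\le j,k\le n).
\end{equation}
In particular, $s_n^2\ge v_n^2-2\rho_nb_n^2$ and $v_{2n}^2\ge2v_n^2-6\rho_nb_n^2$. Also $|\sigma_n-s_n|=O(\log n)$ by Lemma~\ref{comp}.

If $v_n<\log(2n)$ for all large $n$, then (ii) holds. Otherwise $v_n\ge\log(2n)$ for arbitrarily large $n$. For such an $n$ we have $b_n\le2v_n$. If $n$ is large enough, this gives $v_{2n}\ge1.3v_n\ge\log(4n)$, and the step can be repeated indefinitely. Since $v_n$ is nondecreasing, $v_n/\log n\to\infty$. Therefore $b_n\sim v_n\sim s_n\sim\sigma_n$.

Now (\ref{add}) gives $s_{n+1}\sim s_n$ and, by induction, $s_{dn}^2\sim ds_n^2$ for each integer $d\ge1$. Hence $s_{\lfloor\gamma n\rfloor}^2/s_n^2\to\gamma$ for rational $\gamma>0$. Monotonicity of $v_n$ extends this to all $\gamma>0$, which is (i). In that case $\sigma_n=n^{1/2+o(1)}$, so (ii) fails.
\end{IEEEproof}

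\section{Main Theorems on Large Deviations}\label{main}
We say that a sequence $Z_n$ has \emph{exponential rates} if, for every $\epsilon>0$, there is $c>0$ with $\mu(|Z_n/n-H|>\epsilon)\le e^{-cn}$ for all large $n$. For $\log R_n$ this is (\ref{JB}). For $I_n$ it is the property called exponential rates for entropy in~\cite{JB,Shi}.

\textbf{Definition.} The source has \emph{uniform equipartition} if, for every $\eta>0$, there are $k\ge1$ and $\mathcal C\subset\A^k$ with $|\mathcal C|\le e^{k(H+\eta)}$ such that
\begin{equation}\label{UE}
\mu_0\big(X_1^k\in\mathcal C,\ S_k\ge k(H-\eta)\big)\ge1-\eta\quad\text{a.s.}
\end{equation}
It is \emph{upper decoupled} if there are $l_n\ge0$ and $C_n\ge1$ with $l_n+\log C_n=o(n)$ and
\begin{equation}\label{UD}
\mu(X_1^{l_n+n}\mid\F_0)\le C_n\,\mu(X_{l_n+1}^{l_n+n})\quad\text{a.s.}
\end{equation}
This is the upper decoupling condition of~\cite{CR}, written for the reversed source (see Observation~\ref{rev}).

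\begin{mythm}[Large Deviation Property]\label{T1}
Let $X$ be a stationary finite-alphabet source.
\begin{enumerate}
\item[(a)] If $X$ has uniform equipartition, then $\log R_n$ and $I_n$ have exponential rates.
\item[(b)] If $X$ is $\phi$-mixing, then it has uniform equipartition.
\item[(c)] If $X$ is upper decoupled, then uniform equipartition, exponential rates for $\log R_n$, and exponential rates for $I_n$ are equivalent.
\end{enumerate}
\end{mythm}

\begin{mythm}[The Exponent]\label{T2}
Let $X$ be a stationary $\phi$-mixing finite-alphabet source, and let $Z_n$ be $\log R_n$, $\log W_n$ or $I_n$. Exactly one of the following cases occurs.
\begin{enumerate}
\item[(i)] $\sigma_n^2/n$ is eventually positive and slowly varying. Then
$$m(\epsilon)=\max\{m\ge1:\sigma_m\ge\epsilon m\}$$
is defined for small $\epsilon$ and equals $\epsilon^{-2+o(1)}$. For every $u>0$ and either sign,
\begin{equation}\label{exact}
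\frac{m(\epsilon)}{n}\log\mu\Big(\pm\Big(\frac{Z_n}{n}-H\Big)>u\epsilon\Big)\longrightarrow-\frac{u^2}{2}
\end{equation}
whenever $\epsilon\to0$ and $n/m(\epsilon)\to\infty$.
\item[(ii)] $\sigma_n=O(\log n)$. Then, for all $n\ge1$ and $0<\epsilon\le1$,
$$\mu(|Z_n/n-H|>\epsilon)\le C\exp\Big(-\frac{cn\epsilon}{\log(2/\epsilon)}\Big).$$
\end{enumerate}
\end{mythm}

\begin{Rem}
In (\ref{exact}), $n$ may grow arbitrarily fast compared with $1/\epsilon$. The statement therefore covers large deviations as well as the whole moderate range. If $\epsilon$ is fixed and $n\to\infty$ first, the upper and lower limits of $-n^{-1}\log\mu(\pm(Z_n/n-H)>\epsilon)$ are both asymptotic to $1/(2m(\epsilon))$ as $\epsilon\to0$. If $\sigma_n^2/n\to\sigma^2\in(0,\infty)$, this is asymptotic to $\epsilon^2/(2\sigma^2)$.
\end{Rem}

\begin{cor}\label{C1}
In both cases of Theorem~\ref{T2}, for every $\eta>0$ there are $c,C>0$ such that
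$$\mu(|Z_n/n-H|>\epsilon)\le Ce^{-cn\epsilon^{2+\eta}}\qquad(n\ge1,\ 0<\epsilon\le1).$$
\end{cor}

\begin{cor}\label{C2}
In case (i) of Theorem~\ref{T2} we have $H>0$. For either sign,
$$\mu\Big(\pm\Big(\frac{\log M}{L_M}-H\Big)>\epsilon\Big)=M^{-(1+o(1))/(2Hm(\epsilon))}$$
whenever $\epsilon\to0$ and $(\log M)/m(\epsilon)\to\infty$.
\end{cor}

\begin{mythm}[No Full Large Deviation Principle]\label{T3}
There is a stationary binary source with $\phi(l)\le0.95^l$ in both time directions for which $n^{-1}\log R_n$ satisfies no large deviation principle with speed $n$.
\end{mythm}

By Theorem~\ref{T1}, this source satisfies all the hypotheses of~\cite[Theorem 10]{JB}.

\section{Proofs of the Main Theorems}\label{proofs}
\begin{IEEEproof}[Proof of Theorem~\ref{T1}]
(a) We count words built from good blocks, as in~\cite{Shi}. Fix $\eta<1/4$, and take $k$ and $\mathcal C$ as in (\ref{UE}). Cut $X_1^n$ into $N=\lfloor n/k\rfloor$ blocks of length $k$ and a remainder. Call a block bad if the corresponding shift of the event in (\ref{UE}) fails. Given $\F_0$, the number of bad blocks is stochastically dominated by a binomial variable with parameters $N$ and $\eta$. By Hoeffding's inequality it exceeds $2\eta N$ with conditional probability at most $e^{-2\eta^2N}$.

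Outside this event, $S_n\ge(1-2\eta)Nk(H-\eta)$. Also, $X_1^n$ lies in the set $\mathcal B_n$ of words with at most $2\eta N$ blocks outside $\mathcal C$. With $h$ the binary entropy function,
$$\log|\mathcal B_n|\le nh(2\eta)+n(H+\eta)+(2\eta n+k)\log D.$$
Lemma~\ref{sand}(c), with $q$ uniform on $\mathcal B_n$, gives $\mu(X_1^n\in\mathcal B_n,\ I_n>\log|\mathcal B_n|+\eta n)\le e^{-\eta n}$. Since $\eta$ is arbitrary, both $\mu_0(S_n<n(H-\epsilon))$ and $\mu(I_n>n(H+\epsilon))$ are exponentially small for every $\epsilon>0$. By Lemma~\ref{sand}, both $\log R_n$ and $I_n$ lie in $[S_n-\epsilon n,\ I_n+\epsilon n]$ outside an event of exponentially small probability. This proves (a). Since Lemma~\ref{sand}(b) is conditional, we have also shown that
\begin{equation}\label{condlow}
\mu_0(\log R_n<n(H-\epsilon))\le e^{-c(\epsilon)n}\quad\text{for large }n.
\end{equation}

(b) Let $\mathcal T_n=\{w\in\A^n:|\log\mu(w)+nH|\le n\eta/2\}$, so that $|\mathcal T_n|\le e^{n(H+\eta/2)}$. A $\phi$-mixing source is ergodic, so $\mu(\mathcal T_n)\to1$. Fix $l$ with $\phi(l)\le\eta/6$, and take $k=l+n$ and $\mathcal C=\A^l\times\mathcal T_n$. By (\ref{f1}), outside an event of conditional probability at most $\mu(\mathcal T_n^c)+3\phi(l)$, we have $X_1^k\in\mathcal C$ and $S_k\ge n(H-\eta/2)-\log2$. For large $n$ this gives (\ref{UE}).

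(c) Suppose that $\log R_n$ has exponential rates. Lemma~\ref{sand}(a) bounds the lower tail of $I_n$. By (\ref{UD}), $I_n\circ T^{l_n}\le S_{l_n+n}+\log C_n$, so Lemma~\ref{sand}(b) bounds its upper tail. Thus $I_n$ has exponential rates.

Now suppose that $I_n$ has exponential rates. Take $k=l_n+n$ and $\mathcal C=\A^{l_n}\times\mathcal T_n$. By (\ref{UD}), $\mu_0(X_1^k\notin\mathcal C)\le D^{l_n}C_n\mu(\mathcal T_n^c)\to0$, and $S_k\ge n(H-\eta/2)-\log C_n$ when $X_1^k\in\mathcal C$. So (\ref{UE}) holds for large $n$. Part (a) completes the cycle of implications.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T2}]
The two cases are those of Lemma~\ref{dich}.

\emph{Case (i).} Since $\sigma_n=n^{1/2+o(1)}$, the number $m=m(\epsilon)$ is finite and tends to infinity as $\epsilon\to0$. The inequalities $\sigma_m\ge\epsilon m$ and $\sigma_{m+1}<\epsilon(m+1)$ give $s_m\sim\sigma_m\sim\epsilon m$. Hence $m=\epsilon^{-2+o(1)}$.

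Take any sequence of pairs $(\epsilon,n)$ with $\epsilon\to0$ and $r=n/m\to\infty$. Fix $\theta\in\mathbb R$ and an integer $d\ge1$ with $|\theta|/\sqrt d\le c_0/4$. Put
$$\lambda=\frac{\theta}{\epsilon m},\qquad k=\lfloor m/d\rfloor.$$
By Lemma~\ref{dich}, both $|\lambda|s_k$ and $|\lambda|b_k$ tend to $|\theta|/\sqrt d$. So eventually $|\lambda|b_k\le c_0/2$, and (\ref{m1}) gives $\E_0[|\lambda V_k|^3e^{|\lambda V_k|}]\le C(|\lambda|b_k)^3$. Using $|e^y-1-y-y^2/2|\le|y|^3e^{|y|}$ and (\ref{m2}), we obtain, for all sufficiently large fixed $d$,
\begin{equation}\label{block}
\Big|\log\E_0e^{\lambda V_k}-\frac{\theta^2}{2d}\Big|\le\frac{C|\theta|^3}{d^{3/2}}+o(1).
\end{equation}
Here $C$ does not depend on $d$, and the $o(1)$ term is nonrandom. For $j<k$, (\ref{m1}) and Jensen's inequality give $1/2\le\E_0e^{\lambda V_j}\le2$.

Split $[1,n]$ into $\lfloor n/k\rfloor\sim rd$ blocks of length $k$ and a remainder. Conditioning successively and using (\ref{block}),
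$$\limsup\Big|\frac1r\log\E e^{\lambda V_n}-\frac{\theta^2}{2}\Big|\le\frac{C|\theta|^3}{\sqrt d}.$$
The left side does not depend on $d$, so it is zero. As $\lambda V_n=r\theta V_n/(\epsilon n)$, we have proved that
$$\frac1r\log\E\exp\Big(r\theta\,\frac{V_n}{\epsilon n}\Big)\to\frac{\theta^2}{2}\qquad\text{for all }\theta\in\mathbb R.$$
By the G\"artner-Ellis theorem~\cite[Theorem 2.3.6]{DZ}, this implies $r^{-1}\log\mu(\pm V_n>u\epsilon n)\to-u^2/2$ for every $u>0$.

Finally, for fixed $0<\delta<u$, Lemma~\ref{comp} gives
$$r^{-1}\log\mu(|Z_n-S_n|>\delta\epsilon n)\le o(1)-cm\,\omega(\delta\epsilon)\to-\infty,$$
because $m\,\omega(\delta\epsilon)=\epsilon^{-1+o(1)}$. Compare the event in (\ref{exact}) with the events $\pm V_n>(u-\delta)\epsilon n$ and $\pm V_n>(u+\delta)\epsilon n$, and let $\delta\to0$. This proves (\ref{exact}).

\emph{Case (ii).} Applying (\ref{m1}) to successive blocks of length at most $k$ gives
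$$\mu(|V_n|>\epsilon n)\le4\exp\Big(\frac{n\log2}{k}-\frac{c_0\epsilon n}{b_k}\Big).$$
Take $k=\lceil a/\omega(\epsilon)\rceil$ with $a\ge2$. Then $b_k\le C\log a\cdot\log(2/\epsilon)$, so the exponent is at most $n\omega(\epsilon)(1/a-c/\log a)$. The last factor is negative for a large fixed $a$. Combining this bound with Lemma~\ref{comp}, both at $\epsilon/2$, proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{C1}]
In case (ii), use $\omega(\epsilon)\ge c\epsilon^2$. In case (i), (\ref{exact}) holds along every admissible sequence. Hence there are $\epsilon_0$ and $r_0$ such that the probability is at most $e^{-n/(4m(\epsilon))}$ whenever $\epsilon\le\epsilon_0$ and $n\ge r_0m(\epsilon)$. A factor $e^{r_0/4}$ covers the smaller $n$. We may assume that $m(\epsilon)\le\epsilon^{-2-\eta}$ for $\epsilon\le\epsilon_0$. The range $\epsilon_0<\epsilon\le1$ follows by monotonicity.
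\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{C2}]
If $H=0$, then $S_n=0$ and we are in case (ii). So $H>0$. For the plus sign, the event is $\{R_n>M\}$ with $n=\lceil(\log M)/(H+\epsilon)\rceil$. For the minus sign, it is $\{R_n\le M\}$ with $n=\lfloor(\log M)/(H-\epsilon)\rfloor+1$. In both cases $n\sim(\log M)/H$ and
$$n^{-1}\log M=H\pm\epsilon+O(1/n)=H\pm(1+o(1))\epsilon.$$
Apply (\ref{exact}) with $u$ slightly above and slightly below $1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T3}]
Let $n_k=(k!)^2$, and define a stationary binary process $U$ as follows. Choose a type $k\ge1$ with probability $2^{-k}$. Then output $\cdots w_0w_0w_1w_1\cdots$ with a uniform phase, where the $w_i$ are independent uniform words of length $n_k$.

Put $p=0.95$. Cut $\mathbb Z$ between each pair of neighbors independently with probability $1-p$, and fill each resulting segment from an independent copy of $U$. By Lemma~\ref{reset} in the appendix, the source $X$ so obtained has $\phi(l)\le p^l$ in both directions.

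First let $n=n_k$. With probability $p^{2n-1}2^{-k}/(2n)$, the interval $[1-n,n]$ is uncut and is exactly a pair $ww$ of type $k$. In that case $R_n\le n$. Therefore
\begin{equation}\label{e1}
\limsup_{n\to\infty}\frac1n\log\mu(n^{-1}\log R_n\le0.1)\ge2\log p>-0.11.
\end{equation}

Next let $n=k!\,(k+1)!$, so that $n_k=o(n)$ and $n=o(n_{k+1})$. Condition on the cuts, types and phases. Call a position a copy if it lies in the second word of a pair and its partner in the first word lies in the same segment. Call all other positions fresh. A fresh symbol is uniform and independent of all symbols to its left. Different copies have different partners, and these partners are fresh.

The probability that some copy in $[1,n]$ has type larger than $k$ is at most $np^{n_{k+1}}$. Otherwise the partners of all copies in $[1,n]$ lie in $[1-n_k,n]$, so $[1,n]$ contains at least $(n-n_k)/2$ fresh positions. For each $r\ge1$, the event $X_1^n=X_{1-r}^{n-r}$ then has conditional probability at most $2^{-(n-n_k)/2}$. Hence
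$$\mu(R_n<e^{0.2n})\le e^{0.2n}2^{-(n-n_k)/2}+np^{n_{k+1}},$$
and so
\begin{equation}\label{e2}
\liminf_{n\to\infty}\frac1n\log\mu(n^{-1}\log R_n<0.2)\le0.2-\tfrac12\log2<-0.14.
\end{equation}
The closed set $(-\infty,0.1]$ lies in the open set $(-\infty,0.2)$. A large deviation principle would therefore make the left side of (\ref{e1}) at most the left side of (\ref{e2}), a contradiction.
\end{IEEEproof}

\section{Estimator for Entropy}\label{est}
Jain and Bansal~\cite[Section VIII]{JB} introduced the estimator
$$J_n=\frac1{Q}\sum_{i=1}^{Q}\frac{\log R_n\circ T^i}{n},\qquad Q=Q(n).$$
For polynomial $Q$, they bounded its error probability by $2Qe^{-I(\epsilon)n}$ and conjectured that it decays faster than the bound in (\ref{JB}). The next theorem proves this whenever $Q/n\to\infty$.

\begin{mythm}\label{T4}
Let $Q\ge n$ and $\log Q=o(n)$. Let $X$ be a stationary $\phi$-mixing finite-alphabet source, and let $\epsilon>0$.
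\begin{enumerate}
\item[(a)] There is $c>0$ with $\mu(J_n<H-\epsilon)\le e^{-cQ}$ for large $n$.
\item[(b)] If $\phi(l)$ decays exponentially, there is $c>0$ with $\mu(J_n>H+\epsilon)\le e^{-c\sqrt{nQ}}$ for large $n$.
\end{enumerate}
\end{mythm}
\begin{IEEEproof}
Suppose that $\xi_i$ is an $\F_{i+n}$-measurable indicator with $\E[\xi_i\mid\F_{i-n}]\le e^{-\kappa n}$, where $\kappa>0$ is fixed. Split $[1,Q]$ into residue classes modulo $2n$. H\"older's inequality across the classes and successive conditioning within each class give
$$\E\exp\Big(\frac\kappa4\sum_{i\le Q}\xi_i\Big)\le(1+e^{-\kappa n/2})^{Q/(2n)}\le2$$
for large $n$. Hence
\begin{equation}\label{count}
\mu\Big(\sum_{i\le Q}\xi_i\ge y\Big)\le2e^{-\kappa y/4}\qquad(y>0).
\end{equation}

(a) We may assume $\epsilon<H$. Let $\xi_i$ indicate that $\log R_n\circ T^i<n(H-\epsilon/2)$. By (\ref{condlow}), inequality (\ref{count}) applies. If $J_n<H-\epsilon$, then $\sum_i\xi_i\ge\epsilon Q/(2H)$, and (a) follows.

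(b) Put $t=\sqrt{nQ}$, so that $n\le t\le Q$. Call $w\in\A^n$ rare if $\mu(w)<e^{-n(H+\epsilon/4)}$, and let $\xi_i$ indicate that $X_{i+1}^{i+n}$ is rare. Then
$$\E[\xi_i\mid\F_{i-n}]\le\mu(I_n>n(H+\epsilon/4))+\phi(n),$$
which is exponentially small by Theorem~\ref{T1} and the assumption on $\phi$. For large $n$, each of the following statements fails with probability at most $e^{-ct}$.
\begin{enumerate}
\item We have $\sum_i\xi_i\le\epsilon t/(2+2\log D)$. This follows from (\ref{count}).
\item We have $\log R_n\circ T^i\le(1+\log D)t$ for all $1\le i\le Q$. Since $\E R_n\le D^n$, the failure probability is at most $Qe^{-t}$.
\item Every word that is not rare occurs in $X_{1-N}^0$, where $N=\lfloor e^{n(H+\epsilon/3)}\rfloor$. By (\ref{h1}), the failure probability is at most $D^n2^{-e^{n\epsilon/13}}\le e^{-Q}$.
\end{enumerate}
Suppose that all three hold. If $\xi_i=0$, then $R_n\circ T^i\le N+Q\le e^{n(H+\epsilon/2)}$. The indices with $\xi_i=1$ contribute at most $\epsilon t^2/(2nQ)=\epsilon/2$ to $J_n$. Thus $J_n\le H+\epsilon$.
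\end{IEEEproof}

\begin{Rem}\label{sharp}
When $Q/n\to\infty$, both speeds are optimal for the class. For a fair coin, a run of $Q+n$ zeros gives $\mu(J_n=0)\ge4^{-Q}$. For the upper tail, fix any $Q$ as in Theorem~\ref{T4} with $Q/n\to\infty$. The appendix gives a source, exponentially $\phi$-mixing in both directions, with the following property: for every $\epsilon>0$ there is $C$ such that $\mu(J_n>H+\epsilon)\ge e^{-C\sqrt{nQ}}$ for infinitely many $n$.
\end{Rem}

\section{Conclusion}\label{conc}
Recurrence times and waiting times of a finite-alphabet $\phi$-mixing source have the large deviation property without any mixing rate. Exponential rates for entropy follow and need not be assumed. Outside the degenerate case, the variance of the block information determines the exponent to leading order as $\epsilon\to0$, although a full large deviation principle may fail.

Two questions are not settled here. We do not know whether the logarithm in case (ii) of Theorem~\ref{T2} is needed. Also, Theorem~\ref{T1}(c) answers the converse question of~\cite{JB} only for upper decoupled sources.

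\section*{Appendix}
Let $U$ be any stationary finite-alphabet process. Let $\chi_i\in\{0,1\}$ be i.i.d. with $\mu(\chi_i=0)=p<1$. Cut $\mathbb Z$ between $i$ and $i+1$ whenever $\chi_i=1$. On each segment, let $X$ be the restriction of an independent copy of $U$.

\begin{lem}\label{reset}
The process $(X_i,\chi_i)$ is stationary and has $\phi(l)\le p^l$ in both time directions. The same is therefore true of $X$.
\end{lem}
\begin{IEEEproof}
Stationarity follows from that of $U$ and $\chi$. Given $\chi$, the law of $X_{-\infty}^0$ depends only on $(\chi_i)_{i<0}$, and the law of $X_{l+1}^\infty$ depends only on $(\chi_i)_{i>l}$. These two parts are conditionally independent if one of $\chi_1,\dots,\chi_l$ equals $1$. So if $E$ depends on the coordinates up to $0$ and $B$ on those after $l$, then $\mu(E\cap B)\ge(1-p^l)\mu(E)\mu(B)$. Applying this also to $(E,B^c)$ and to $(E^c,B)$ gives
$$|\mu(E\cap B)-\mu(E)\mu(B)|\le p^l\min\{\mu(E),\mu(B)\},$$
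which is the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper-tail claim in Remark~\ref{sharp}]
Choose increasing integers $n_k\ge2(k+2)$ with $Q(n_k)^22^{-n_k/(k+2)}\to0$, and put $t_k=\sqrt{n_kQ(n_k)}$. Let $U$ have type $k\ge1$ with probability $e^{-t_k}$, and type $0$ with the remaining probability. In type $k$, it is a concatenation, with uniform phase, of words consisting of the symbol $2$, then $k$ zeros, then an independent fair bit. Our source is the process $(X_i,\chi_i)$ of Lemma~\ref{reset} with $p=1/2$.

Fix $a>2(H+\epsilon)$. Let $n=n_k$ and $N=\lceil at_k\rceil$, so that $N\le Q(n)$ for large $k$. Consider the event that $\chi_0=1$, that $\chi_1=\dots=\chi_{N+n}=0$, and that the segment containing $1$ has type $k$. Its probability is $2^{-N-n-1}e^{-t_k}\ge e^{-Ct_k}$.

Given this event, two further events have probability tending to $1$. The first is that no position in $[-e^{t_k/2},0]$ has type $k$, by a union bound. The second is that the windows $X_{i+1}^{i+n}$, $0\le i\le N$, are distinct. Indeed, two of them can agree only if their offset is a multiple of $k+2$, and then they agree with probability at most $2^{-\lfloor n/(k+2)\rfloor}$.

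Each of these windows shows no cut and contains two successive symbols $2$ at distance $k+2$. Any earlier occurrence of it must therefore lie in a single segment of type $k$. Hence $R_n\circ T^i\ge e^{t_k/2}$ for $1\le i\le N$, and $J_n\ge Nt_k/(2nQ)\ge a/2>H+\epsilon$.
\end{IEEEproof}

\end{document}
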